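# Coreset Construction from k + O(1) Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A $(k,\varepsilon)$-coreset of a matrix $A$ is a weighted subset of its rows that preserves, within a factor $1\pm\varepsilon$, the sum of squared distances to every $k$-dimensional subspace. We ask how many products $x\mapsto Ax$ must be observed before the rows and weights can be chosen. With $k$ products, no size independent of the number of rows is achievable. For fixed $k$, the optimal size is $\Theta(\varepsilon^{-3})$ with $k+1$ products, $\Theta(\varepsilon^{-2}\ln(1/\varepsilon))$ with $k+2$, and $\Theta(\varepsilon^{-2})$ with $k+3$ or more. For general $k$, our bounds match up to a factor $O(\ln(2k))$. With $k+3$ products, it is enough to sample by the leverage scores of the observed vectors. With $(1+\gamma)k+3$ products, for any fixed $\gamma>0$, we obtain size $O(k/\varepsilon^2)$, which is optimal even when $A$ is fully known. Our algorithms are non-adaptive, and our lower bounds allow adaptive queries.

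## 1 Introduction

A coreset lets an expensive computation on a large point set be carried out on a few weighted points instead. Let the rows of $A\in\mathbb R^{n\times d}$ be the points, and let $1\le k<d$. For principal component analysis, the relevant notion is the following.

**Definition 1** ([10, 17]). Let $W$ be a non-negative diagonal $n\times n$ matrix. Then $WA$ is a $(k,\varepsilon)$-coreset of $A$ if
$$\big|\|WAX\|_F^2-\|AX\|_F^2\big|\le\varepsilon\|AX\|_F^2$$
for all $X\in\mathbb R^{d\times(d-k)}$ with orthonormal columns. Its size is the number of non-zero entries of $W$.

Yang, Chowdhury and Drineas [17] obtain size $O(k\ln k/\varepsilon^2)$ from a near-optimal rank-$k$ decomposition $A=ZZ^TA+E$. They sample from a mixture of the leverage scores of $Z$ and the squared row norms of $E$. They observe that computing the decomposition dominates their running time, and that its accuracy has little effect in their experiments. They also suggest that the residual term of the mixture is indispensable.

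These observations lead to our question: *how much does one need to know about a matrix in order to choose a coreset for it?*

**Definition 2.** Consider randomized algorithms that are given $n,d,k,\varepsilon$, observe $Ax_1,\dots,Ax_q$ for adaptively chosen vectors $x_j$, and output $W$. They have no other access to $A$, not even to the rows they select. Let $m(k,q,\varepsilon)$ be the least $m$ such that one of these algorithms, for all $n$, $d$ and $A$, produces a $(k,\varepsilon)$-coreset of size at most $m$ with probability at least $0.9$.

### 1.1 Our Contributions

Write $q=k+s$, and define
$$\phi_1(\varepsilon)=\varepsilon^{-3},\qquad \phi_2(\varepsilon)=\varepsilon^{-2}\ln(1/\varepsilon),\qquad \phi_s(\varepsilon)=\varepsilon^{-2}\quad(s\ge3).$$
We prove two upper bounds and a lower bound. All implied constants are absolute.

**Theorem 1.** For $s\ge1$ and $0<\varepsilon\le1/3$,
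$$m(k,k+s,\varepsilon)=O\big(k\ln(2k)/\varepsilon^2+\phi_s(\varepsilon)\big).$$
For $s=3$, the bound is attained by sampling rows independently according to the leverage scores of $AG$, where $G$ is a $d\times(k+3)$ Gaussian matrix.

**Theorem 2.** For $s\ge5$ and $0<\varepsilon\le1/3$,
$$m(k,k+s,\varepsilon)=O\big((1+k/s)^2\,k/\varepsilon^2\big).$$

**Theorem 3.** There is an absolute constant $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$. If $q\le k$, then $m(k,q,\varepsilon)=\infty$, and in fact $0.8n$ rows are needed. If $s\ge1$, then
$$m(k,k+s,\varepsilon)=\Omega\big(k/\varepsilon^2+\phi_s(\varepsilon)\big).$$

These theorems determine $m(k,q,\varepsilon)$ within a factor $O(\ln(2k))$ for every $q$. They determine it within a constant factor when $k$ is fixed, when $s\ge\gamma k$ for a fixed $\gamma>0$, or when $\phi_s(\varepsilon)\ge k\ln(2k)/\varepsilon^2$.

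The thresholds have a simple explanation. The $k$ dominant directions of $A$ can absorb $k$ products. The remaining $s$ products reveal each squared residual row norm multiplied by a $\chi^2_s$ variable, and $\mathbb E[1/\chi_s^2]$ is finite exactly when $s\ge3$. The main work is to show that no other spectrum is substantially worse, and that no other use of the observations does better.

Theorem 1 also shows that the residual term of [17] can be dropped if $Z$ is a basis of $k+3$ random combinations of the columns. The randomness matters here. Exact leverage scores of any fixed rank fail on a large diagonal matrix with nearly equal entries, because they vanish on most rows.

There is a statistical consequence as well. Suppose the columns of $A$ are i.i.d. centered Gaussian vectors with an arbitrary unknown covariance. Then *the leverage scores of the first $k+3$ columns yield a coreset for the whole matrix*. Indeed, for a Haar orthogonal $O$, the matrix $AO$ has the same law and the same coresets as $A$. Given $A$, the span of its first $k+3$ columns is distributed as the range of $AG$.

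### 1.2 Related Work

With full access to $A$, Cohen et al. [4] obtain projection-cost preserving subsets of size $O(k\ln k/\varepsilon^2)$ by sampling and $O(k/\varepsilon^2)$ deterministically. Ridge leverage scores give the former size in input-sparsity time [5], and further sufficient conditions appear in [3].

In our model, these tools give the following baseline. The range finder of [12], with $O(\ln n)$ further products to estimate residual row norms, yields size $O(k\ln k/\varepsilon^2)$ from $O(k+\ln n)$ products. With only $k+O(1)$ columns, its guarantee on the squared residual loses a factor of order $k$. Theorem 1 retains the baseline size with $k+3$ products, and Theorem 2 improves both the size and the number of products. We know of no earlier lower bound relating coreset size to the number of products.

Leverage scores of a sketch were used in [8] to approximate rank-$k$ leverage scores. Dereziński et al. [7] relate the expected projection onto a sketch to a ridge projection when the stable rank is large. We need lower tails of individual scores, for arbitrary spectra.

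The matrix–vector complexity of low-rank approximation is studied in [1, 18], and algorithms without access to $A^T$ in [11]. Finding a near-optimal subspace takes $\Omega(\varepsilon^{-1/3})$ products already for $k=1$ [1]. By contrast, the number of products needed to choose a coreset does not depend on $\varepsilon$.

Several of our ingredients are borrowed. Lemma 6 adapts the structural theorem of [17], splitting the spectrum at a threshold as in [5]. Lemma 8 combines iterated partial coloring [13, 14] with a minimax step in the spirit of [6]. Chen and Price [2] earlier combined linear-size sparsification with variance control for unseen regression labels. Removing adaptivity by rotational invariance is standard [15], and the $\Omega(k/\varepsilon^2)$ term of Theorem 3 is folklore.

## 2 Preliminaries

We write $M_{i*}$ for the $i$-th row of $M$. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $A_r=U_r\Sigma_rV_r^T$ is its truncated SVD. A Gaussian matrix has i.i.d. $N(0,1)$ entries. We put $\Delta=W^2-I$.

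The letters $C,c$ denote positive absolute constants that may change from line to line. A bound holds *typically* if, for a suitable constant in it, it fails with probability at most $10^{-3}$. Unless another reason is given, this follows from Markov's inequality.

If $Z$ is an orthonormal basis of the range of $Y$, the leverage scores of $Y$ are $\ell_i=\|Z_{i*}\|^2$. For any $M$ whose columns lie in that range, $M=ZZ^TM$ gives
$$\|M_{i*}\|^2\le\ell_i\|M\|_2^2.\tag{1}$$

We use the following known results.

**Proposition 4.**

(a) (Matrix Bernstein [16].) Let $S_i$ be independent centered symmetric $r\times r$ matrices with $\|S_i\|_2\le L$ and $\|\sum_i\mathbb ES_i^2\|_2\le v$. Then $\mathbb P(\|\sum_iS_i\|_2\ge u)\le2r\exp(-u^2/(2v+2Lu/3))$.

(b) ([12, Proposition 10.1].) For Gaussian $G$, $\ \mathbb E\|SGT\|_2\le\|S\|_2\|T\|_F+\|S\|_F\|T\|_2$.

(c) ([12, Theorem 10.5].) Let $k,p\ge2$, let $G$ be Gaussian with $k+p\le\min(n,d)$ columns, and let $P$ project onto the range of $AG$. Then $\mathbb E\|A-PA\|_F\le(1+k/(p-1))^{1/2}\|A-A_k\|_F$.

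(d) ([13, Theorem 1.1].) Let $S_1,\dots,S_N\succeq0$ be $r\times r$ matrices with $\sum_iS_i\preceq I$. Every subspace of $\mathbb R^N$ of dimension at least $4N/5$ contains some $x\in[-1,1]^N$ with $\|\sum_ix_iS_i\|_2\le16\sqrt{r/N}$ and at least $cN$ coordinates in $\{\pm1\}$.

(e) (Kolmogorov–Rogozin inequality [9], for two-point laws.) Let $\xi_i$ be independent Bernoulli variables with means $\omega_i\le1/2$, and let $z_i\in\mathbb R$. Then $\sum_iz_i\xi_i$ lies in a given interval of length $\lambda$ with probability at most $C\big(\sum_i\omega_i\min\{1,z_i^2/\lambda^2\}\big)^{-1/2}$.

We also need a small-ball estimate, which is proved in Appendix A.

**Lemma 5.** Let $h\ge1$, and let $M\succeq0$ have trace $\beta>0$ and norm at most $\beta/h$. For a fixed vector $\alpha$ and a Gaussian vector $g$, put $\xi=\|\alpha+M^{1/2}g\|^2$ and $\bar\xi=\|\alpha\|^2+\beta$. Then:

(a) $\mathbb P(\xi\le u)\le(eu/\beta)^{h/2}$ for all $u>0$.

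(b) $\mathbb P(\xi\le y\bar\xi)\le(\beta/\bar\xi)(Cy)^{h/2}$ for $0<y\le1/8$. Without the factor $\beta/\bar\xi$, this holds for all $y>0$.

## 3 A Structural Result

The conditions of [17] require the tail product $E^TE$ to be approximated with accuracy $\varepsilon/\sqrt k$. We will need a weaker requirement, obtained by splitting the spectrum at a different place.

**Lemma 6.** Let $\|A-A_k\|_F=1$, let $U$ have $r$ orthonormal columns, and let $E=A-UU^TA$. Put $\theta=k$. If $U=U_r$ and $\sigma_j^2\ge1/t$ for all $j\le r$, we may instead put $\theta=\max(k-r,0)+t$. If each of
$$\|U^T\Delta U\|_2,\qquad\|U^T\Delta E\|_F,\qquad|\operatorname{tr}(E^T\Delta E)|,\qquad\sqrt\theta\,\|E^T\Delta E\|_F\tag{2}$$
is at most $\varepsilon/5$, then $WA$ is a $(k,\varepsilon)$-coreset.

*Proof.* Fix $X$, and put $Q=I-XX^T$, $N=U^TAX$ and $f=\|AX\|_F^2$. Then $f\ge1$ and $f\ge\|N\|_F^2$. Expanding $AX=UN+EX$ gives
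$$\|WAX\|_F^2-f=\operatorname{tr}(N^TU^T\Delta UN)+2\operatorname{tr}(N^TU^T\Delta EX)+\operatorname{tr}(E^T\Delta E)-\operatorname{tr}(E^T\Delta EQ).$$
The first three terms have absolute value at most $\varepsilon f/5$, $2\varepsilon\sqrt f/5$ and $\varepsilon/5$. If $\theta=k$, the last is at most $\varepsilon/5$, because $\|Q\|_F^2=k$.

In the other case, $E=E\Pi$ with $\Pi=I-V_rV_r^T$, so we may replace $Q$ by $\Pi Q\Pi$. Since $N=\Sigma_rV_r^TX$,
$$\|\Pi Q\Pi\|_F^2\le\operatorname{tr}(\Pi Q)=k-r+\|V_r^TX\|_F^2\le k-r+tf\le\theta f.$$
The last term is therefore at most $\varepsilon\sqrt f/5$. In both cases the total is at most $\varepsilon f$. ∎

## 4 A Randomized Algorithm (Theorem 1)

It suffices to treat $s\in\{1,2,3\}$. Below, $\eta=c\varepsilon$ for a small constant $c$, and $C_0$ is an absolute constant fixed in Eq. (8).

**Algorithm 1: Coreset construction from $q=k+s$ products**

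1. Draw a Gaussian $G\in\mathbb R^{d\times q}$ and observe $Y=AG$.
2. Compute the compact SVD of $Y$, with left singular vectors $Z$ and squared singular values $\lambda_j$. Set $\ell_i=\|Z_{i*}\|^2$.
3. If $\operatorname{rank}Y\le C_0$, set $\rho_i=\ell_i$. Otherwise choose $\nu>0$ with $\sum_j\frac{\nu}{\nu+\lambda_j}=C_0$, and set $\rho_i=\sum_j\frac{\nu}{\nu+\lambda_j}Z_{ij}^2$.
4. Set $\pi_i=a\ell_i+b\rho_i$, where $a=\ln(2k)/\eta^2$ and $b=\phi_s(\eta)$. Set $p_i=\min\{1,\pi_i\}$.
5. Independently for each $i$, set $W_{ii}=p_i^{-1/2}$ with probability $p_i$, and $W_{ii}=0$ otherwise.

The scores $\rho_i$ emphasize the weakest directions of $Y$. Their sum is at most $C_0$, so the expected size is at most $aq+bC_0$.

The analysis uses only $p_i\ge\min\{1,\pi_i\}$. Since $\rho_i\le\ell_i$, and $b\le2a$ when $s=3$, one may then use $p_i=\min\{1,3a\ell_i\}$. This gives the second assertion of Theorem 1.

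We ignore zero rows of $A$. Every other row has $\ell_i>0$ almost surely. The next proposition compares the observed scores with ideal scores $\tau_i$ that the algorithm cannot compute.

**Proposition 7.** Suppose $\operatorname{rank}A>q$ and $\|A-A_k\|_F=1$. There is an integer $t\in[1,q]$, depending only on $A,k,s$, with the following properties. Put
$$r=\#\{j:\sigma_j^2>1/t\},\qquad U=U_r,\qquad E=A-A_r,\qquad\tau_i=\|U_{i*}\|^2+t\|E_{i*}\|^2.$$

(a) We have $k-Ct\le r<k+t$, $\ \|E\|_F\le C$, and $\sum_{j\le r}\sigma_j^{-2}\le Ct^2$.

(b) With probability at least $0.95$ over $G$, the rows can be partitioned into sets $I_1,I_2,I_3$ such that
$$\tau_i\le C\ell_i\ \ (i\in I_1),\qquad\sum_{i\in I_2}\frac{\tau_i^2}{\pi_i}\le C\eta^2,\qquad\sum_{i\in I_3}\tau_i\le C\eta.$$

**Proof of Theorem 1.** Given $G$, the $\Delta_{ii}$ are independent and centered. They satisfy $|\Delta_{ii}|\le1/\pi_i$, $\mathbb E\Delta_{ii}^2\le1/\pi_i$ and $\mathbb E|\Delta_{ii}|\le2$.

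If $\operatorname{rank}A\le q$, then $Z$ almost surely spans the range of $A$. Proposition 4(a) with $L=v=1/a$ typically gives $\|Z^T\Delta Z\|_2\le C\eta$, which suffices.

Otherwise, rescale $A$, which does not affect the algorithm, and condition on Proposition 7(b). Lemma 6 applies with $\theta\le Ct$. Each quantity in (2) has the form $\|\sum_i\Delta_{ii}S_i\|$ with $\|S_i\|_F\le C\tau_i$. We split each sum over the three sets.

- The sum over $I_3$ has expected Frobenius norm at most $C\eta$.
- The sum over $I_2$ has expected squared Frobenius norm at most $C\eta^2$.
- For the first quantity, the sum over $I_1$ typically has norm at most $C\eta$. This is Proposition 4(a) with $L=v=C/a$ and $r\le Ck$.
- For the other three quantities, $\|S_i\|_F^2\le C\tau_i\|E_{i*}\|^2$. The sum over $I_1$ thus has expected squared norm at most $C\|E\|_F^2/a\le C\eta^2$.

Hence all four quantities are at most $C\eta\le\varepsilon/5$, and the size is at most $C(aq+b)$, with overall probability at least $0.9$. ∎

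**Proof of Proposition 7.** Let $B_j=\Sigma_jV_j^TG$. Its rows are $\sigma_1g_1^T,\dots,\sigma_jg_j^T$ for independent Gaussian vectors $g_l\in\mathbb R^q$. Put $T_j=\operatorname{tr}(B_j^TB_j+I)^{-1}\le q$. By the Sherman–Morrison formula, adding or deleting a row changes such a trace by at most $1$.

**Choosing $t$.** If $\mathbb P(T_k\ge8)<0.99$, let $t=1$. Otherwise let $t\ge4$ be the largest integer with $\mathbb P(T_k\ge2t)\ge0.99$. In both cases, $\mathcal H=\{T_k<8t\}$ has probability greater than $0.01$.

For $j\le k$, the matrix $R_j=(B_k^TB_k-\sigma_j^2g_jg_j^T+I)^{-1}$ is independent of $g_j$, and its trace is at most $9t$ on $\mathcal H$. Hence
$$\mathbb E[g_j^TR_jg_j\mid\mathcal H]\le100\,\mathbb E\big[g_j^TR_jg_j\,\mathbf 1_{\operatorname{tr}R_j\le9t}\big]\le900t.$$
Taking Schur complements gives
$$T_k\ge\operatorname{tr}(B_kB_k^T+I)^{-1}=\sum_{j\le k}\frac1{1+\sigma_j^2g_j^TR_jg_j}.$$
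Jensen's inequality, conditionally on $\mathcal H$, now yields $8t\ge\sum_{j\le k}(1+900t\sigma_j^2)^{-1}$. Therefore
$$\sum_{j\le k}\min\{1,1/(t\sigma_j^2)\}\le Ct.\tag{3}$$

This gives $k-r\le Ct$, and so $\|E\|_F^2\le1+\max(k-r,0)/t\le C$. Fewer than $t$ indices $j>k$ have $\sigma_j^2>1/t$, and each contributes at most $t$ to $\sum_{j\le r}\sigma_j^{-2}$. Together with (3), this proves (a).

For (b), write $B=B_r$. Then $Y=UB+EG$, the matrices $B$ and $EG$ are independent, and $\|E\|_2^2\le1/t$.

**The case $t\ge4$.** Since $T_r\ge T_k-t$, the event $\mathcal G=\{T_r\ge t\}$ has probability at least $0.99$. On $\mathcal G$, choose $\mu\ge1$ so that $R=(B^TB+\mu I)^{-1}$ has trace $t$. Put $\xi_i=\|Y_{i*}R^{1/2}\|^2$.

We have $\|BR^{1/2}\|_2\le1$. By Proposition 4(b), $\mathbb E[\|EGR^{1/2}\|_2\mid B]\le1+\|E\|_F$. So on $\mathcal G$, Eq. (1) typically gives
$$\xi_i\le C\ell_i\quad\text{for all }i.\tag{4}$$

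It remains to bound the lower tails of the $\xi_i$. Put $h=t-1\ge3$. Given $B$, Lemma 5 applies to $\xi_i$ with $M=\|E_{i*}\|^2R$ and
$$\beta_i=t\|E_{i*}\|^2,\qquad\bar\xi_i=U_{i*}BRB^TU_{i*}^T+\beta_i.$$
(If $\beta_i=0$, then $\xi_i=\bar\xi_i$ and Lemma 5(b) holds trivially.)

We first control $J_i=\tau_i/\bar\xi_i$. If $U_{i*}=0$, then $J_i=1$, and we put $\kappa_i=0$. Otherwise put
$$v=U_{i*}^T/\|U_{i*}\|,\qquad z=B^Tv,\qquad B'=(I-vv^T)B,\qquad\kappa_i=v^T\Sigma_r^{-2}v/t\le1.$$
Since $B^TB=B'^TB'+zz^T$, we have $z^TRz=\zeta/(1+\zeta)$ with $\zeta=z^T(B'^TB'+\mu I)^{-1}z$. Thus $J_i\le1+1/\zeta$.

Define $\mu'$, a function of $B'$ alone, by requiring that $R'=(B'^TB'+\mu'I)^{-1}$ have trace $t$. On $\mathcal G$ it exists and satisfies $\mu'\ge\mu\ge1$, so $\zeta\ge z^TR'z$.

The columns of $B$ are i.i.d. $N(0,\Sigma_r^2)$. Given $B'$, the entries of $z$ are therefore independent normal variables of variance $1/(v^T\Sigma_r^{-2}v)=1/(t\kappa_i)$. For each $B'$ with $\mu'\ge1$, apply Lemma 5(a) with $M=R'/(t\kappa_i)$ and with $t$ in place of $h$. We obtain
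$$\mathbb P(\mathcal G,\ J_i\ge y)\le\mathbb P(\mathcal G,\ \zeta\le2/y)\le(2e\kappa_i/y)^{t/2}\le\kappa_i(2e/y)^{t/2}\qquad(y\ge2).$$
Since $t=h+1$, summing over dyadic values of $y$ gives
$$\mathbb E\big[J_i^{h/2}\,\mathbf 1_{\mathcal G,\,J_i\ge2}\big]\le\kappa_iC^h.\tag{5}$$

Now let $x\ge16$, and apply Lemma 5(b) with $y=J_i/x$. If $J_i<2$, then
$$\tau_i\,\mathbb P(\xi_i\le\tau_i/x\mid B)\le2\beta_i(C/x)^{h/2}.$$
If $J_i\ge2$, then $\beta_i\le\bar\xi_i\le\tau_i/2$, so $\tau_i\le2\|U_{i*}\|^2$. In this case
$$\tau_i\,\mathbb P(\xi_i\le\tau_i/x\mid B)\le2\|U_{i*}\|^2(CJ_i/x)^{h/2}.$$
Average over $B$ using (5), and sum over $i$. By part (a),
$$\sum_i\big(\beta_i+\kappa_i\|U_{i*}\|^2\big)=t\|E\|_F^2+\frac1t\sum_{j\le r}\sigma_j^{-2}\le Ct.$$
The factor $t$ can be absorbed into $C^h$. Hence there is an absolute constant $C_1\ge16$ such that
$$\sum_i\tau_i\,\mathbb P(\mathcal G,\ \tau_i/\xi_i\ge x)\le(C_1/x)^{h/2}\le(C_1/x)^{3/2}\qquad(x\ge C_1).\tag{6}$$

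Let $I_2=\{i:\tau_i\ge C_1\xi_i\}$, let $I_1$ be its complement, and let $I_3=\emptyset$. Integrating (6) gives $\mathbb E[\mathbf 1_{\mathcal G}\sum_{i\in I_2}\tau_i^2/\xi_i]\le3C_1$. Part (b) follows from (4) and $\pi_i\ge a\ell_i$.

**The case $t=1$.** Here $r\le k$, and $h=q-r$ satisfies $s\le h\le C$. We first show that typically
$$\operatorname{tr}(BB^T)^{-1}\le C.\tag{7}$$
This is vacuous if $r=0$. Otherwise write the first $r$ columns of $B$ as $\Sigma_r\Gamma$, with $\Gamma$ a square Gaussian matrix. Then $\operatorname{tr}(BB^T)^{-1}\le\|N\|_F^2$ for $N=\Gamma^{-1}\Sigma_r^{-1}$.

Let $g$ be an independent Gaussian vector. Given $g$, rotational invariance shows that $\|Ng\|^2$ is distributed as $\|\Sigma_r^{-1}g\|^2/\chi_1^2$. By part (a), it is at most $C$ with probability $0.9995$. Given $N$, Lemma 5(a) with $h=1$ gives $\|N\|_F^2\le C\|Ng\|^2$ with the same probability. This proves (7).

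Condition on a matrix $B$ satisfying (7). Since $U^TE=0$, we have $Y^TY\succeq B^TB$, and so
$$\sum_j\frac1{1+\lambda_j}\le h+\operatorname{tr}(BB^T)^{-1}\le C_0.\tag{8}$$
This fixes $C_0$. It forces $\nu\ge1$ in Step 3, so in either branch $\rho_i\ge\sum_jZ_{ij}^2/(1+\lambda_j)$. By Cauchy–Schwarz, every $f$ in the range of $Y$ then satisfies
$$f_i^2\le\rho_i\big(\|f\|^2+\|Y^Tf\|^2\big).\tag{9}$$

Rotate the columns of $Y$ so that $B=[H,0]$ with $H$ square. The rotation depends only on $B$, so it changes neither the scores nor the conditional law of $EG$. We may thus write
$$Y=[Y_1,Y_2]=[UH+EG_1,\ EG_2],$$
where $G_1,G_2$ are independent Gaussian matrices, $G_2$ has $h$ columns, and $\|H^{-1}\|_F\le C$. Typically,
$$\|EG_1H^{-1}\|_F+\|EG_2\|_F\le C.\tag{10}$$

Let $P$ project onto the range of $Y_1$, and put $E'=(I-P)E$. Define
$$\psi_i=1+\frac{\|E_{i*}G_1H^{-1}\|^2}{\|E_{i*}\|^2},\qquad\xi_i=\frac{\|E'_{i*}G_2\|^2}{\|E'_{i*}\|^2},$$
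setting either variable to $1$ if its denominator vanishes. The variable $\psi_i$ depends only on $G_1$, and $\mathbb E\psi_i^2\le C$. Given $G_1$, the variable $\xi_i$ has law $\chi_h^2$ or equals $1$.

On the event (10), we obtain three bounds.

- Since $U=Y_1H^{-1}-EG_1H^{-1}$ and $\|Y_1H^{-1}\|_2\le C$, Eq. (1) gives $\tau_i\le C_2\ell_i+2\psi_i\|E_{i*}\|^2$ for an absolute constant $C_2$.
- Applying (1) to $PE$ gives $\|E_{i*}\|^2\le2\ell_i+2\|E'_{i*}\|^2$.
- The columns of $E'G_2=(I-P)Y_2$ lie in the range of $Y$ and are orthogonal to $Y_1$. So (9) gives $\xi_i\|E'_{i*}\|^2\le C\rho_i$.

Let $I_1=\{i:\tau_i\le2C_2\ell_i\}$. For $i\notin I_1$, these bounds imply
$$\tau_i\le4\psi_i\|E_{i*}\|^2,\qquad\frac{\tau_i^2}{\pi_i}\le C\psi_i^2\|E_{i*}\|^2\Big(\frac1a+\frac1{b\xi_i}\Big).\tag{11}$$
Put such a row in $I_3$ if $\xi_i<\eta^{2/s}$, and in $I_2$ otherwise.

Since $h\ge s$, we have $\mathbb P(\xi_i<u\mid G_1)\le Cu^{s/2}$. Consequently $\mathbb P(\xi_i<\eta^{2/s}\mid G_1)\le C\eta$, and
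$$\mathbb E\big[\xi_i^{-1}\mathbf 1_{\xi_i\ge\eta^{2/s}}\mid G_1\big]\le1+C\int_1^{\eta^{-2/s}}x^{-s/2}\,dx\le C\eta^2\phi_s(\eta)=C\eta^2b.$$
Sum (11) over $I_3$ and $I_2$, respectively. Restricted to the event (10), the two sums have expectations at most $C\eta\|E\|_F^2$ and $C\eta^2\|E\|_F^2$. Markov's inequality gives (b). ∎

## 5 Removing the Logarithm (Theorem 2)

Only the first quantity in (2) needs the logarithm, and it involves only $U$. We therefore take $U$ to be an observed basis and control that quantity directly. Enough randomness is retained to control the other three.

**Lemma 8.** Let $U\in\mathbb R^{n\times r}$ have orthonormal columns, let $\pi$ be a positive probability vector, and let $m\ge Cr$. There is a random $w\in\mathbb R_{\ge0}^n$ that always has at most $m$ non-zero entries, always satisfies
$$\|U^T(\operatorname{diag}(w)-I)U\|_2\le C\sqrt{r/m},\tag{12}$$
and has
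$$\mathbb E(w-\mathbf 1)(w-\mathbf 1)^T\preceq\frac Cm\operatorname{diag}(\pi)^{-1}.\tag{13}$$

*Proof.* Let $\mathcal W$ be the compact set of $m$-sparse $w\ge0$ that satisfy (12) and $\sum_iw_i\pi_i=1$. By the minimax theorem, it suffices to prove the following. For each $M\succeq0$ with $\sum_iM_{ii}/\pi_i=1$, some $w\in\mathcal W$ has $(w-\mathbf 1)^TM(w-\mathbf 1)\le C/m$.

Start from $w=\mathbf 1$, and maintain
$$\sum_iw_i\pi_i=1,\qquad\sum_iw_iM_{ii}/\pi_i=1,\qquad U^T\operatorname{diag}(w)U\preceq2I.$$
Suppose the support has size $n'>m$. The set $S=\{i:0<w_i\pi_i\le2/n'\}$ has size $N\ge n'/2$. The matrix $M'=(w_iw_jM_{ij})_{i,j\in S}$ has trace at most $2/n'$, so at most $N/10$ of its eigenvalues exceed $20/(n'N)$.

Require $x\in\mathbb R^S$ to be orthogonal to the corresponding eigenvectors, to $(w_i\pi_i)_{i\in S}$, and to $(w_iM_{ii}/\pi_i)_{i\in S}$. These are at most $N/10+2\le N/5$ constraints. Obtain $x$ from Proposition 4(d) with $S_i=w_iU_{i*}^TU_{i*}/2$. Negate it if necessary so that at least $cN/2$ coordinates equal $-1$. Replace $w_i$ by $w_i(1+x_i)$ for $i\in S$.

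This step preserves the two equalities and shrinks the support by a constant factor. It changes $U^T\operatorname{diag}(w)U$ by at most $C\sqrt{r/n'}$ in norm. It changes $M^{1/2}w$ by $(x^TM'x)^{1/2}\le\sqrt{20/n'}$.

Summed over all steps, these changes are at most $C\sqrt{r/m}$ and $C/\sqrt m$. The first is at most $1$ when $m/r$ is large enough, which maintains the third invariant. ∎

**Proof of Theorem 2.** By Theorem 1 we may assume $k\ge2$. By discarding products we may assume $s\le k+4$. Put $r=q-3\le2k+1$ and $\alpha=1+k/(s-4)$.

Observe $AG_1$ and $AG_2$, where $G_1$ and $G_2$ are Gaussian with $r$ and $3$ columns. Let $U$ be an orthonormal basis of the range of $AG_1$, and let $E=A-UU^TA$. If $\operatorname{rank}A\le r$, then $E=0$, and (12) with uniform $\pi$ suffices.

Otherwise normalize $\|A-A_k\|_F=1$. The matrix $EG_2=(I-UU^T)AG_2$ is known to the algorithm and is almost surely non-zero. Take $W^2=\operatorname{diag}(w)$ from Lemma 8, with
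$$\pi_i=\frac13\left(\frac{\|U_{i*}\|^2}r+\frac{\|E_{i*}G_2\|^2}{\|EG_2\|_F^2}+\frac1n\right).$$

By Proposition 4(c), typically $\|E\|_F^2\le C\alpha$. Since $\mathbb E[1/\chi_3^2]=1$, typically both $\|EG_2\|_F^2$ and $\sum_{i:E_{i*}\ne0}\|E_{i*}\|^4/\|E_{i*}G_2\|^2$ are then at most $C\alpha$. Given these bounds, (13) yields
$$\mathbb E\|U^T\Delta E\|_F^2\le\frac Cm\sum_i\frac{\|U_{i*}\|^2\|E_{i*}\|^2}{\pi_i}\le\frac{Cr\alpha}m,$$
$$\mathbb E\|E^T\Delta E\|_F^2+\mathbb E\big(\operatorname{tr}E^T\Delta E\big)^2\le\frac Cm\sum_i\frac{\|E_{i*}\|^4}{\pi_i}\le\frac{C\alpha^2}m.$$
Take $m=Ck\alpha^2/\varepsilon^2$, and apply Markov's inequality and Lemma 6 with $\theta=k$. Since $\alpha\le5(1+k/s)$, the theorem follows. ∎

## 6 Proof of the Lower Bounds (Theorem 3)

The bound $\Omega(k/\varepsilon^2)$ holds even with full access to $A$, as shown in Appendix B. For the other bounds, we first show that $k$ products can be made useless.

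**Lemma 9.** Let $s\ge0$ and $\varepsilon<1/2$. Suppose an algorithm with $k+s$ products achieves size $m$ on all matrices with $n$ rows. Let $B$ be any random $n\times d_0$ matrix, and let $G$ be an independent $d_0\times s$ Gaussian matrix. Then a randomized rule that sees only $BG$ outputs an $m$-sparse $w\ge0$ such that, with probability at least $0.8$,
$$|\mathcal E|\le2\varepsilon\|B\|_F^2,\qquad\text{where }\ \mathcal E=\sum_i(w_i-1)\|B_{i*}\|^2.\tag{14}$$

*Proof.* We may assume that the output always has size at most $m$, and that the queries are orthonormal. Let $\Gamma\in\mathbb R^{n\times k}$ and $\Omega\in\mathbb R^{(k+d_0)\times d}$ be independent Gaussian matrices. Run the algorithm on $A=[\Lambda\Gamma,B]\,\Omega$, for a large scalar $\Lambda$, and put $w_i=W_{ii}^2$.

As $d\to\infty$, $\Omega\Omega^T/d\to I$ in probability. The squared distance from $A_{i*}$ to the span of the first $k$ rows of $\Omega$ is then $(1+o(1))d\|B_{i*}\|^2$, uniformly in $i$ and $\Lambda$. So for large $d$, Eq. (14) holds with probability at least $0.85$.

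By rotational invariance, the vectors $\Omega x_1,\dots,\Omega x_q$ are independent Gaussian vectors, even for adaptive orthonormal queries. They are also independent of $\Gamma$, $B$ and the algorithm's coins. The answers therefore form a matrix $\Lambda\Gamma G_1+BG_2$, with $G_1,G_2$ Gaussian.

Choose an orthogonal $O$, depending on $G_1$, such that $G_1O=[H,0]$ with $H$ an invertible $k\times k$ matrix. The answers become
$$[\Lambda\Gamma H+BG',\ BG]\,O^T,$$
where $[G',G]=G_2O$ is Gaussian and independent of $G_1$.

Given $B,G_1,G_2$, the total variation distance between $\Lambda\Gamma H+BG'$ and $\Lambda\Gamma H$ tends to zero as $\Lambda\to\infty$. The event (14) depends only on $B$ and $w$. For large $\Lambda$, we may thus supply the answers $[\Lambda\Gamma H,BG]O^T$ and lose at most $0.05$ in success probability. These answers can be simulated from $BG$. ∎

**At most $k$ products.** Take $s=0$, and let $B\in\mathbb R^{n\times1}$ be a uniformly random standard basis vector. The rule sees nothing, yet (14) forces it to select the non-zero row. Hence $m\ge0.8n$.

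In the remaining cases, $o(1)$ refers to $\varepsilon\to0$.

**Exactly $k+1$ products.** Let $K$ be a large constant, $\delta=48K\varepsilon$, and $n=\lceil K\delta^{-3}\rceil$. Let $B$ be diagonal with independent entries, each equal to $1/\delta$ with probability $\delta^2$ and to $1$ otherwise. The rule sees $y_i=B_{ii}g_i$, where the $g_i$ are independent standard normal variables.

With probability $1-o(1)$, we have $\|B\|_F^2\le3n$, and at least $3n/4$ indices satisfy $|y_i|\le2$. Given $y$, the entries of $B$ are independent, and the odds that $B_{ii}=1/\delta$ are
$$\frac{\delta^3}{1-\delta^2}\exp\big((1-\delta^2)y_i^2/2\big).$$
For $|y_i|\le2$ and small $\varepsilon$, the corresponding probability lies in $[\delta^3/2,1/2]$.

Suppose $m\le n/2$. Then at least $n/4$ such indices have $w_i=0$. Switching one of these entries changes $\mathcal E$ by $\delta^{-2}-1\ge12\varepsilon n$. Condition on $y$, $w$ and all other entries of $B$. Proposition 4(e) gives
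$$\mathbb P(|\mathcal E|\le6\varepsilon n)\le C(n\delta^3)^{-1/2}\le C/\sqrt K\le1/2.$$
This contradicts Lemma 9. Hence $m>n/2=\Omega(\varepsilon^{-3})$.

**Exactly $k+2$ products.** We use about $\ln(1/\varepsilon)$ scales of short rows. Each scale must be represented in the coreset. At each scale, some long rows look short by accident and contribute variance.

*The instance.* Put
$$L=\big\lfloor\tfrac1{32}\log_5(1/\varepsilon)\big\rfloor,\qquad D=\lceil\varepsilon^{-1/2}\rceil.$$
The rows form $D$ blocks of equal size. Each block has $L$ *cells*, with scales $5^{-L-1},\dots,5^{-2L}$. Write $\delta_\gamma$ for the scale of cell $\gamma$. Each cell has two coordinates of its own and an independent multiplier $\theta_\gamma$, uniform on $[1,2]$.

Each row is independently declared *long* or assigned to a cell of its block. The probabilities are chosen so that, in expectation, a block has $\nu$ long rows and cell $\gamma$ has $\nu/(L\delta_\gamma^2)$ rows.

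- A long row is a unit vector on a coordinate of its own.
- A row of cell $\gamma$ is $\delta_\gamma\theta_\gamma u_i$, placed on that cell's coordinates. The $u_i$ are independent and uniform on the annulus $\mathcal A=\{u\in\mathbb R^2:1\le\|u\|\le2\}$.

Given $m=m(k,k+2,\varepsilon)$, take the blocks large enough that $\nu\ge32Lm$. Take them also large enough that the event $\mathcal T$, that all these counts are within a factor $2$ of their means, has probability $1-o(1)$. On $\mathcal T$ we have $\|B\|_F^2\le34D\nu$. So (14) requires $|\mathcal E|\le\lambda/2$, where $\lambda=136\varepsilon D\nu$.

*The posterior.* A long row is observed as $y_i\sim N(0,I_2)$. A row of cell $\gamma$ is observed as $y_i=\delta_\gamma M_\gamma u_i$, where $M_\gamma$ is $\theta_\gamma$ times a $2\times2$ Gaussian matrix.

Call $\gamma$ *regular* if both singular values of $M_\gamma$ lie in $[1,2]$. Cells are regular independently, with a positive absolute probability. So with probability $1-o(1)$, the number $N$ of regular cells is at least $cDL$. We assume this from now on.

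Let $\mathcal F$ consist of all $y_i$, all $M_\gamma$, the membership of the irregular cells, and the rule's coins. It determines $w$. Given $\mathcal F$, the multipliers and the remaining row assignments are mutually independent. For regular $\gamma$, the conditional density of $\theta_\gamma$ is proportional to $\theta^{-4}\exp(-\|M_\gamma\|_F^2/(2\theta^2))$ on $[1,2]$. It is therefore at most $C$.

For regular $\gamma$, the region $\mathcal A_\gamma=\delta_\gamma M_\gamma\mathcal A$ has area $\Theta(\delta_\gamma^2)$ and lies in $\{\delta_\gamma\le\|y\|\le4\delta_\gamma\}$. Within a block, these regions are disjoint. Let $I_\gamma$ be the set of rows of that block that belong to no irregular cell and have $y_i\in\mathcal A_\gamma$.

Each row of $I_\gamma$ is long or belongs to $\gamma$. By Bayes' rule, the odds that it is long are $L\delta_\gamma^2\operatorname{area}(\mathcal A_\gamma)e^{-\|y_i\|^2/2}/(2\pi)$. For small $\varepsilon$, its probability $\omega_i$ of being long thus satisfies
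$$\tfrac12\ge\omega_i\ge cL\delta_\gamma^4\ge c\varepsilon^{1/4}.\tag{15}$$

Put $S_\gamma=\sum_{i\in I_\gamma}w_i$. We distinguish two cases, which are determined by $\mathcal F$.

*Case 1: some regular cell has $S_\gamma\le\nu/(16L\delta_\gamma^2)$.* Condition also on the row assignments and the other multipliers. Then $\mathcal E$ is an affine function of $\theta_\gamma^2$. On $\mathcal T$, its slope is
$$\delta_\gamma^2\sum_{i\text{ in }\gamma}(w_i-1)\|u_i\|^2\le4\delta_\gamma^2S_\gamma-\frac\nu{2L}\le-\frac\nu{4L}.$$
Hence $|\mathcal E|\le\lambda/2$ has probability at most $C\lambda L/\nu=O(\varepsilon DL)=o(1)$.

*Case 2: every regular cell has $S_\gamma>\nu/(16L\delta_\gamma^2)$.* Condition instead on all multipliers. Switching a row $i\in I_\gamma$ from short to long changes $\mathcal E$ by at least $|w_i-1|/2$ in absolute value. By Proposition 4(e), $|\mathcal E|\le\lambda/2$ has probability at most $C/\sqrt V$, where
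$$V=\sum_{\gamma\text{ regular}}\ \sum_{i\in I_\gamma}\omega_i\min\{1,(w_i-1)^2/\lambda^2\}.$$

Let $m_\gamma$ be the number of selected rows in $I_\gamma$. If some $i\in I_\gamma$ has $|w_i-1|>\lambda$, then by (15) the cell contributes at least $c\varepsilon^{1/4}$ to $V$. Otherwise, Cauchy–Schwarz over the selected rows shows that it contributes at least
$$cL\delta_\gamma^4\,\frac{(S_\gamma-m_\gamma)^2}{m_\gamma\lambda^2}\ge\frac c{m_\gamma L\varepsilon^2D^2}.$$
Here we used $m_\gamma\le m\le S_\gamma/2$. At least $N/2$ regular cells have $m_\gamma\le2m/N$. Therefore
$$V\ge c\min\Big\{DL\varepsilon^{1/4},\ \frac L{m\varepsilon^2}\Big\}.$$

The first term tends to infinity. Combining the two cases, the success probability is at most $o(1)+C\sqrt{m\varepsilon^2/L}$. By Lemma 9 it is at least $0.8$, so $m=\Omega(\varepsilon^{-2}\ln(1/\varepsilon))$. This completes the proof of Theorem 3. ∎

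## 7 Conclusion

A coreset whose size is independent of the input dimensions can be chosen after $k+1$ matrix–vector products, and no sooner. Each of the next two products reduces the required size, and $k+3$ products give the optimal dependence on $\varepsilon$. A surplus proportional to $k$ gives the optimal dependence on $k$ as well. We leave open whether the factor $\ln(2k)$ in Theorem 1 can be removed when $s=o(k)$. Our lower bounds do not cover algorithms that may also multiply by $A^T$ or read individual rows.

## References

[1] A. Bakshi, K. L. Clarkson, and D. P. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. In *STOC*, 2022.

[2] X. Chen and E. Price. Active regression via linear-sample sparsification. In *COLT*, 2019.

[3] A. Chowdhury, J. Yang, and P. Drineas. Structural conditions for projection-cost preservation via randomized matrix multiplication. arXiv:1705.10102.

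[4] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. In *STOC*, 2015.

[5] M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In *SODA*, 2017.

[6] D. Dadush, S. Garg, S. Lovett, and A. Nikolov. Towards a constructive version of Banaszczyk's vector balancing theorem. *Theory of Computing*, 15, 2019.

[7] M. Dereziński, F. Liang, Z. Liao, and M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

[8] P. Drineas, M. Magdon-Ismail, M. W. Mahoney, and D. P. Woodruff. Fast approximation of matrix coherence and statistical leverage. *Journal of Machine Learning Research*, 13, 2012.

[9] C. G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 5, 1966.

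[10] D. Feldman, M. Volkov, and D. Rus. Dimensionality reduction of massive sparse datasets using coresets. In *NIPS*, 2016.

[11] D. Halikias, M. E. Hochstenbach, and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.

[12] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53(2), 2011.

[13] L. C. Lau, R. Wang, and H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146, 2024.

[14] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In *SODA*, 2020.

[15] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang. Querying a matrix through matrix-vector products. In *ICALP*, 2019.

[16] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2), 2015.

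[17] J. Yang, A. Chowdhury, and P. Drineas. Coreset construction via randomized matrix multiplication. Preprint, 2017.

[18] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.

## Appendix A Proof of Lemma 5

Work in an eigenbasis of $M$, with eigenvalues $m_j$. For $\theta>0$,
$$\mathbb Ee^{-\theta\xi}=\prod_j(1+2\theta m_j)^{-1/2}\exp\Big(-\frac{\theta\alpha_j^2}{1+2\theta m_j}\Big).$$
Put $\kappa=2\theta\beta/h$ and $z=\|\alpha\|^2/\beta$. Then $2\theta m_j\le\kappa$, and concavity gives $\ln(1+2\theta m_j)\ge(hm_j/\beta)\ln(1+\kappa)$. By Markov's inequality,
$$\mathbb P(\xi\le u)\le\left[\frac1{1+\kappa}\exp\Big(\frac{\kappa u}\beta-\frac{\kappa z}{1+\kappa}\Big)\right]^{h/2}.$$
Taking $\kappa=\beta/u$ proves (a).

For (b), take $u=y\beta(1+z)$ and $\kappa=\max\{1,\beta/u\}$. When $y\le1/8$, the bracket is at most
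$$y(1+z)e^{9/8-3z/8}\le Cy(1+z)^{-2}.$$
The first claim follows because $(1+z)^{-h}\le(1+z)^{-1}=\beta/\bar\xi$. For $y>1/8$, the second claim is trivial once $C\ge8$. ∎

## Appendix B The Bound Ω(k/ε²)

Let $\varepsilon\le1/4$, $N=\lceil\varepsilon^{-2}\rceil$ and $\Lambda^2=8k$. Take the rows $\Lambda e_j+f_{ji}$ for $1\le j\le k$ and $1\le i\le N$, where $e_0,\dots,e_k$ and all the $f_{ji}$ are orthonormal. Given a coreset, let $w_j\in\mathbb R^N$ hold the squared weights of group $j$, and let $m_j$ be its support size.

The subspace spanned by $e_1,\dots,e_k$ gives $\sum_j\|w_j\|_1\le2kN$. Replacing $e_j$ by $e_0$ gives $\Lambda^2\|w_j\|_1+2kN\ge\frac34\Lambda^2N$. Hence $\|w_j\|_1\ge N/2$.

Let $u_j=\sum_iu_{ji}f_{ji}$ be arbitrary unit vectors, and put $\gamma=(1-\Lambda^{-2})^{1/2}\ge1/2$. Consider the two subspaces spanned by the vectors $\gamma e_j\pm u_j/\Lambda$, with a common sign for all $j$. The squared distance of row $(j,i)$ from them is $2\mp2\gamma u_{ji}-u_{ji}^2/\Lambda^2$, so their total costs sum to at most $4kN$.

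Subtracting the two coreset guarantees and optimizing over the $u_j$ gives
$$\sum_j\|w_j-\mathbf 1\|_2\le2\varepsilon kN.$$
On the other hand, $\|w_j-\mathbf 1\|_2\ge N/(2\sqrt{m_j})-\sqrt N$, and $\sqrt N\le\varepsilon N$. Thus $\sum_jm_j^{-1/2}\le6\varepsilon k$. By convexity, $\sum_jm_j\ge k/(36\varepsilon^2)$. ∎
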